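# Prediction in the function-on-function linear model when all curves are observed on short windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the function-on-function linear model when the covariate and the response of each individual are recorded on one short random window, independent of the curves, so that distant points are never observed together. For Gaussian curves the slope operator is in general not identified. We show that higher-order cumulants can recover it. We assume polynomially decaying eigenvalues, a smooth slope, exponential moments, and that one cumulant tensor of the covariate is nondegenerate and can be reconstructed from short intervals. We assume neither smooth eigenfunctions, nor finite rank, nor independent scores. The reconstruction condition holds, for example, for finitely dependent scores in the cosine basis, however short the windows, once the order of the cumulant is large enough. Under these assumptions the slope is identified and the prediction error decreases at an explicit polynomial rate. If the order is large enough and the mixed cumulants of the scores vanish at that order, as they do for independent scores, a second estimator attains the minimax rate for complete curves, with no logarithmic loss. The estimators are not claimed to be computationally efficient.

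**Keywords.** Functional linear model, Partially observed functional data, Functional snippets, Cumulants, Identifiability, Minimax rate.

## 1 Introduction

The functional linear model is well understood when the curves are complete (Hall and Horowitz, 2007; Crambes and Mas, 2013; Imaizumi and Kato, 2018). If the eigenvalues of the covariate decay like $k^{-a}$ and the slope has smoothness $s$, the best prediction error from $n$ pairs of curves is of order $n^{-(a+2s)/(a+2s+1)}$. Yan and Yao (2026) give minimax rates for discretely sampled curves.

When whole parts of the curves are missing, the usual remedy is linear reconstruction (Kraus, 2015; Kneip and Liebl, 2020), followed by regression (Wang et al., 2022; Crambes et al., 2023b). Crambes et al. (2023a) apply this programme to the function-on-function model. They reconstruct the covariate, and then either reconstruct or impute the response. Reconstruction needs the covariance between observed and missing parts, and imputation needs some complete responses. In their oceanographic application no curve is complete. This raises the question studied here: can the slope be learned, and how fast, if every pair of curves is seen only on a short window?

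For the covariance alone, short windows have been handled through finite rank and analyticity (Descary and Panaretos, 2019), linear predictability (Delaigle et al., 2021) and basis expansions (Lin et al., 2021). Waghmare and Panaretos (2022) show that a covariance known on a chain of windows has a unique completion exactly when the whole process is a linear function of its restriction to one window. Otherwise they select a completion by a Markov-type assumption. All these results use second moments. In regression, second moments are insufficient even if the covariance operators of both curves are known (Proposition 2.1).

Our starting point is that a process which cannot be reconstructed linearly may still be reconstructed exactly *inside its cumulants*. A product of linear functionals located on one window can be replaced by a combination of such products located on the next one, without changing any cumulant of a given order $r$. Instruments can therefore be carried across the domain. We obtain two results, both for exact observations on windows independent of the curves, under moment and decay assumptions.

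* If this reconstruction property holds at order $m$, and the cumulant of order $r\ge 2m+1$ is nondegenerate, the slope is identified. For $s\le(a+1)/2$, the prediction error is at most $n^{-(a+2s)/(a+2s+2)}$ up to logarithms (Theorem 3.1). The scores may be dependent.
* If moreover $m\geq2$, $r\ge4m+1$ and the scores have no mixed cumulants of order $r$, the rate $n^{-(a+2s)/(a+2s+1)}$ is attained for every $s>0$ (Theorem 4.1). Short fragments are then worth as much as complete curves, up to a constant factor.

To our knowledge, neither result has a counterpart in the literature on partially observed curves. Several ingredients are borrowed. Cumulants were used to identify linear relations by Geary (1942); see also Reiersøl (1950). Section 4 is related to overcomplete independent component analysis (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Its rank-one test adapts the one of De Lathauwer et al. (2007), and its use of powers recalls the tensor power method (Anandkumar et al., 2014). Huang et al. (2020) exploit non-Gaussianity to merge finite-dimensional data sets with overlapping variables. Virta et al. (2020) study independent components of complete curves.

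Section 2 presents the model. Sections 3 and 4 contain the two estimators and their rates. Section 5 gives examples, and the proofs are collected in Section 6.

## 2 The centered function-on-function linear model on short windows

### 2.1 Model and observation scheme

Let $H=\mathbb L^2[0,1]$. For an interval $J$, we view $\mathbb L^2(J)$ as a subspace of $H$. The covariate $X$ is centered, and its covariance operator $\Gamma$ has positive eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. We write
$$X=\sum_{k\ge1}\xi_kv_k,\qquad v_k=\sqrt{\lambda_k}\,\phi_k,$$
where the scores $\xi_k$ are uncorrelated with unit variance. The model is
$$Y=\Theta X+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\tag{2.1}$$
where $\Theta$ is a Hilbert–Schmidt operator on $H$ that vanishes on $\ker\Gamma$.

We observe $n$ independent copies of $(O,X|_O,Y|_O)$, where the random set $O\subset[0,1]$ is independent of $(X,Y)$. The prediction error of an estimator, for a new complete covariate, is
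$$\mathcal R(\widehat\Theta)=\mathbb E\|(\widehat\Theta-\Theta)X_{new}\|^2=\mathbb E\|(\widehat\Theta-\Theta)\Gamma^{1/2}\|_{HS}^2 .$$

We fix a partition of $[0,1]$ into intervals $J_1,\dots,J_L$, $L\ge2$, called *cells*. The *windows* are $I_j=J_j\cup J_{j+1}$ for $j<L$, and $I_L=I_{L-1}$. Our estimators use a pair of curves only on the windows contained in its set $O$.

### 2.2 Second-order point of view

**Proposition 2.1.** *Suppose that $O$ has diameter at most $\delta<1$, that $\phi_k(t)=\sqrt2\cos(k\pi t)$ and $\lambda_k=k^{-a}$ with $a>1$, and that $\epsilon$ is Gaussian and independent of $X$. There is $\Theta\ne0$, with $\sum_kk^{2s}\|\Theta\phi_k\|^2<\infty$ for every $s$, such that:*

*(i) whatever the law of the scores, the slopes $\Theta$ and $-\Theta$ give the same covariance operators for $X$, for $Y$ and, given $O$, for $(X,Y)|_O$;*

*(ii) if $X$ is Gaussian, they give the same law of the observations. Every estimator then has $\mathcal R\ge\|\Theta\Gamma^{1/2}\|_{HS}^2>0$ under one of them, for every $n$.*

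A method whose limit depends only on these covariances, such as least squares after linear reconstruction, cannot be consistent for both slopes.

### 2.3 Cumulant point of view

Fix an integer $r\ge3$. For $z=(u,g)\in H\times H$, let $\zeta(z)=\langle u,X\rangle+\langle g,Y\rangle$, and identify $u$ with $(u,0)$. We set
$$C(z_1,\dots,z_r)=\operatorname{Cum}\big(\zeta(z_1),\dots,\zeta(z_r)\big),$$
and write $\kappa_k$ for the $r$-th cumulant of $\xi_k$. For a *level* $\tau>0$, define
$$|u|_\tau^2=\langle\Gamma u,u\rangle+\tau\|u\|^2,\qquad |z|_\tau^2=|u|_\tau^2+\|g\|^2 .$$

A *tensor of order $q$ on $J$* is an element $A=\sum_iu_{i1}\otimes\dots\otimes u_{iq}$ of the projective tensor product of $q$ copies of $\mathbb L^2(J)$. Its norm $\|A\|_\tau$ is the infimum of $\sum_i\prod_h|u_{ih}|_\tau$ over its representations. Tensors are inserted into multilinear forms by linearity. For two tensors of order $q<r$, we write $A\equiv A'$ if $C(A,S)=C(A',S)$ for every tensor $S$ of order $r-q$ on $[0,1]$.

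An *instrument* is a tensor $R$ of order $r-1$. Its *profile* $P(R)\in H$ is defined by $\langle P(R),u\rangle=C(R,u)$. Since $\mathbb E(\epsilon\mid X)=0$, a cumulant in which $\epsilon$ appears once, and the other entries are functions of $X$, is zero. Hence
$$C\big(R,(0,g)\big)=\langle\Theta P(R),g\rangle.\tag{2.2}$$
Each instrument thus produces a noiseless pair $(P(R),\Theta P(R))$. The difficulty is that the data reveal this pair only near the support of $R$.

## 3 The model with dependent scores: Reconstructing the instruments

The integers $m,r$, the numbers $a,s,M$ and the tuning constants $C_i,c_i$ below depend only on the assumptions of Subsection 3.3. Both of our estimators are set to zero if a step is impossible or if their Hilbert–Schmidt norm exceeds $2M$. Searches can be restricted to countable dense sets, so that all choices are measurable.

### 3.1 Estimation of the cumulants on a window

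Fix $\tau$, and let
$$\eta(\tau)=C_0(\log n)^{2r+1}\big(n\tau^{1/a}\big)^{-1/2}.$$
For $z\in\mathbb L^2(I_j)^2$, truncate $\zeta(z)$ to $[-(\log n)^2,(\log n)^2]$. Let $\widehat\mu_q(z)$ be the $q$-th empirical moment of the truncated variable over the individuals with $I_j\subset O_i$. Let $\widehat\kappa(z)$ be the $r$-th cumulant computed from $\widehat\mu_1(z),\dots,\widehat\mu_r(z)$. Put
$$\widehat U_j=\{u\in\mathbb L^2(I_j):\ \widehat\mu_2(u)+\tau\|u\|^2\le1\}.$$
We choose a continuous symmetric $r$-linear form $\widehat C_j$ such that
$$|\widehat C_j(z,\dots,z)-\widehat\kappa(z)|\le\eta(\tau)\quad\text{for all }z=(u,g)\in\widehat U_j\times\mathbb L^2(I_j)\text{ with }\|g\|\le1.\tag{3.1}$$
The *empirical norm at level $\tau$* of a tensor $A$ on $J_j$ is the infimum of $\sum_i|w_i|$ over the representations $A=\sum_iw_i\,u_{i1}\otimes\dots\otimes u_{iq}$ with factors in $\widehat U_j\cap\mathbb L^2(J_j)$.

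### 3.2 Estimation of the slope operator and prediction

Take $K=\lceil n^{1/(a+2s+2)}\rceil$, $\tau=K^{-a}$, $\eta=\eta(\tau)$ and $m'=r-1-m$. A *chain* is a family $(A_j,B_j)_{j\le L}$, where $A_j$ and $B_j$ are tensors on $J_j$ of orders $m$ and $m'$. Their empirical norms must be at most $C_1$, and for $j<L$ we require
$$|\widehat C_j(A_j-A_{j+1},S)|\le C_2\eta,\qquad|\widehat C_j(B_j-B_{j+1},S')|\le C_2\eta\tag{3.2}$$
for all tensors $S,S'$ on $J_j$, of orders $r-m$ and $m+1$, with empirical norms at most one.

A chain defines two complete curves $\widehat x,\widehat y\in H$, cell by cell:
$$\langle\widehat x,u\rangle=\widehat C_j(A_j,B_j,u),\qquad\langle\widehat y,g\rangle=\widehat C_j\big(A_j,B_j,(0,g)\big),\qquad u,g\in\mathbb L^2(J_j).$$
The estimator $\widehat\Theta^\star$ is the operator of smallest Hilbert–Schmidt norm such that
$$\|\widehat y-\widehat\Theta^\star\widehat x\|\le C_3\eta\quad\text{for every chain}.\tag{3.3}$$
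The prediction is $\widehat\Theta^\star X_{new}$.

### 3.3 Assumptions

Let $M\ge1$, $a>1$, $s>0$ and $1\le m<r$.

**(A.1)** $\mathbb P(I_j\subset O)\ge\pi_0>0$ for every $j$.

**(A.2)** $M^{-1}k^{-a}\le\lambda_k\le Mk^{-a}$ for every $k$, and $\sum_kk^{2s}\|\Theta\phi_k\|^2\le M^2$.

**(A.3)** $\mathbb E\exp(|\langle u,X\rangle|/M)\le2$ whenever $\langle\Gamma u,u\rangle\le1$, and $\mathbb E\exp(\|\epsilon\|/M)\le2$.

**(A.4)** For every cell $J$, every $\tau\in(0,1]$ and all $u_1,\dots,u_m\in H$, there is a tensor $A$ on $J$ with
$$A\equiv u_1\otimes\dots\otimes u_m,\qquad\|A\|_\tau\le M\prod_i|u_i|_\tau .$$

**(A.5)** For every $k$, there is an instrument $R$ on $[0,1]$ with $P(R)=v_k$ and $\|R\|_{k^{-a}}\le M$.

Assumption (A.1) allows arbitrarily short fragments. For instance, it holds with $L>2/\delta$ equal cells if
$$O=[U,U+\delta]\cap[0,1],\qquad U\text{ uniform on }[-\delta,1].\tag{3.4}$$
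Assumptions (A.2) and (A.3) are usual decay and moment conditions.

Assumption (A.4) is the reconstruction property. Written for $r=2$ and $m=1$, it would say that $X$ is perfectly reconstructed from each cell by a linear operator. Section 5 shows that for large $m$ it holds for processes which are far from having that property. Like any extrapolation assumption, it restricts what is never observed. Assumption (A.5) says that every component is visible in the cumulant of order $r$. It excludes Gaussian covariates.

### 3.4 Asymptotic results

**Theorem 3.1.** *Assume (A.1)–(A.5), with $r\ge2m+1$ and $s\le(a+1)/2$. For suitable tuning constants and all $n\geq2$,*
$$\mathcal R(\widehat\Theta^\star)\le c\,(\log n)^{4r+2}\,n^{-\frac{a+2s}{a+2s+2}},$$
*where $c$ depends only on $a,s,M,m,r,L,\pi_0$. Moreover, $\mathbb E\|\widehat\Theta^\star-\Theta\|_{HS}^2\to0$.*

For $s>(a+1)/2$, the theorem applies with $s$ replaced by $(a+1)/2$. We do not know whether its exponent is optimal. Consistency gives the following consequence at once.

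**Corollary 3.2.** *Consider two models that satisfy (A.1)–(A.5) with the same cells and constants, where $r\ge2m+1$. If they give the same law to $(O,X|_O,Y|_O)$, they have the same slope operator.*

## 4 The model with diagonal cumulants: Separating the components

We now replace (A.5) by a stronger assumption.

**(A.6)** $\operatorname{Cum}(\xi_{l_1},\dots,\xi_{l_r})=0$ unless $l_1=\dots=l_r$, and $|\kappa_k|\ge1/M$ for every $k$.

The first part holds for independent scores. The loss in Theorem 3.1 arises because a chain is aligned only up to the uniform error $\eta$, which is about $\sqrt{K/n}$. Under (A.6), an instrument can be made to isolate a single component. Its fourth power then has a contamination smaller than $n^{-1/2}$.

### 4.1 Selection of the instruments

Take
$$K=\lceil n^{1/(a+2s+1)}\rceil,\qquad\tau=K^{-a},\qquad\tau'=n^{-2a/3},\qquad\alpha=n^{-1/7}.$$
From the first half of the sample, compute $\widehat C_j$ at level $\tau'$, and the empirical norms at both levels.

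For $j<L$, a *candidate* is a pair $(T,h)$, where $T$ is a tensor of order $m$ on $J_j$ and $h\in\mathbb L^2(J_j)$. Their empirical norms at level $\tau$ must be at most $C_4$ and $1$ respectively. With $F(S,S')=\widehat C_j(T,S,S')$, we also require
$$|\widehat C_j(T^{\otimes4},h^{\otimes(r-4m)})|\ge c_1,\tag{4.1}$$
$$|F(S_1,S_1')F(S_2,S_2')-F(S_1,S_2')F(S_2,S_1')|\le\alpha .\tag{4.2}$$
Condition (4.2) must hold for all tensors $S_1,S_2$ of order $m$ and $S_1',S_2'$ of order $r-2m$ on $J_j$ whose empirical norms at level $\tau'$ are at most one.

We keep a maximal family of candidates in which any two members $(T,h)$, $(T',h')$ satisfy
$$|\widehat C_j(T,T',h^{\otimes(r-2m)})|\le\sqrt\alpha.\tag{4.3}$$
Each member gives the instrument $R=T^{\otimes4}\otimes h^{\otimes(r-1-4m)}$.

### 4.2 Estimation of the slope operator and prediction

For each of these instruments, we estimate $(P(R),\Theta P(R))|_{I_j}$ from the second half of the sample. Divide the individuals with $I_j\subset O_i$ into groups of size $r$. In the formula expressing
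$$\operatorname{Cum}\big(\langle u_1,X\rangle,\dots,\langle u_{r-1},X\rangle,(X,Y)|_{I_j}\big)$$
as a sum of products of expectations, evaluate each factor of a product on a different member of the group. Extend linearly to $R$ and average over the groups. This gives an unbiased estimate $(\widehat x_j,\widehat y_j)$.

Link an estimate on $I_j$ with one on $I_{j+1}$ if the sine of the angle between $\widehat x_j$ and $\widehat x_{j+1}$ in $\mathbb L^2(J_{j+1})$ is less than $c_2$. Keep the linked sequences that run through $I_1,\dots,I_{L-1}$. For each of them, set
$$t_1=1,\qquad t_{j+1}=t_j\,\frac{\langle\widehat x_j,\widehat x_{j+1}\rangle_{\mathbb L^2(J_{j+1})}}{\|\widehat x_{j+1}\|^2_{\mathbb L^2(J_{j+1})}} .$$
Define a complete pair $(x,y)$ as $t_j(\widehat x_j,\widehat y_j)$ on $J_j$, using the window $I_{L-1}$ for the last cell.

The estimator $\widehat\Theta^{\star\star}$ maps each such $x$ to its $y$, and vanishes on the orthogonal complement of the $x$'s. The prediction is $\widehat\Theta^{\star\star}X_{new}$.

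### 4.3 Asymptotic results

**Theorem 4.1.** *Assume (A.1)–(A.4) and (A.6), with $m\ge2$ and $r\ge4m+1$. For every $a>1$ and $s>0$, and for suitable tuning constants,*
$$\mathcal R(\widehat\Theta^{\star\star})\le c\,n^{-\frac{a+2s}{a+2s+1}},$$
*where $c$ depends only on $a,s,M,m,r,L,\pi_0$.*

*Conversely, fix the law of $X$. Any estimator, even one based on $n$ complete pairs of curves, has $\mathcal R\ge c'n^{-(a+2s)/(a+2s+1)}$ for some slope and noise satisfying (A.2) and (A.3), where $c'>0$ depends only on $a,s,M$.*

Table 1: Prediction error from short windows.

| Covariate | Result | Prediction error |
|---|---|---|
| Gaussian, cosine basis | Proposition 2.1 | does not tend to zero in the worst case |
| (A.4) and (A.5) | Theorem 3.1 | at most $n^{-(a+2s)/(a+2s+2)}$ up to logarithms, for $s\le(a+1)/2$ |
| (A.4) and (A.6) | Theorem 4.1 | $n^{-(a+2s)/(a+2s+1)}$, as for complete curves |

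**Remark 4.2.** The length of the windows affects the constants and the required order $r$, but not the exponents. We have not tried to control the constants. The searches in (3.1), (3.2) and (4.2) are not known to be feasible in polynomial time.

## 5 Examples

The scores are *$w$-dependent* if $(\xi_k)_{k\le p}$ and $(\xi_k)_{k>p+w}$ are independent for every $p$. In this section the eigenvalues satisfy (A.2), and the assumptions are verified after enlarging $M$.

**Proposition 5.1.** *Let $\phi_k(t)=\sqrt2\cos(k\pi t)$. Let the scores be $w$-dependent, with $\sup_k\mathbb E\exp(c|\xi_k|)<\infty$ for some $c>0$.*

*(i) The condition on $X$ in (A.3) holds. If $m|J_j|>2$ for every $j$, then (A.4) holds for every $r>m$.*

*(ii) If also $\mathbb E(\xi_l\mid\xi_k)=0$ for $k\ne l$ and $\inf_k|\kappa_k|>0$, then (A.5) holds.*

*The same is true for the eigenfunctions $\sqrt{\gamma'}\,(\phi_k\circ\gamma)$, with $|\gamma(J_j)|$ in place of $|J_j|$. Here $\gamma$ is any absolutely continuous bijection of $[0,1]$ with $\gamma'>0$ almost everywhere.*

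The last eigenfunctions need not be continuous, and the estimators do not use $\gamma$. For a general basis and diagonal cumulants, it is enough that each cell can tell any two components apart.

**Proposition 5.2.** *Assume (A.3) and (A.6). Suppose that for every cell $J$ and all $k\ne l$ there is $u\in\mathbb L^2(J)$ with*
$$\langle u,v_k\rangle=1,\qquad\langle u,v_l\rangle=0,\qquad|u|^2_{\lambda_k}\le C_*.$$
*Then (A.4) holds for $m_0\le m<r$, where $m_0$ depends only on $C_*$.*

A law with an exponential moment and only finitely many nonzero cumulants is Gaussian (Marcinkiewicz, 1939). In the following two cases we can therefore choose $r$ as large as needed, and Proposition 5.1 applies.

**Corollary 5.3.** *Consider the design (3.4) with any $\delta\in(0,1)$ and the cosine basis. Assume (A.2) and the condition on $\epsilon$ in (A.3).*

*(i) If the scores are independent with a common non-Gaussian law having an exponential moment, Theorem 4.1 applies for some $m,r$.*

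*(ii) If $\xi_k=\beta_k\beta_{k+1}$, where the $\beta_k$ are independent copies of a bounded symmetric variable with unit variance, Theorem 3.1 applies for some $m,r$, with $\min\{s,(a+1)/2\}$ in place of $s$.*

Case (i) contains the untruncated version of Scenario 1 of Crambes et al. (2023a), which has uniform scores, $a=2$ and any $s<2$. By Proposition 2.1, the minimax risk stays bounded away from zero if these uniform scores are replaced by Gaussian ones.

## 6 Proofs

The symbol $\lesssim$ hides a constant depending only on the constants in the assumptions. Our estimators have bounded loss. We may therefore take $n$ large and discard events of probability $O(1/n)$.

By (A.3), the variables $\zeta(z)$ with $|z|_\tau\le1$ have uniformly bounded exponential moments, so $|C(z_1,\dots,z_r)|\lesssim\prod_i|z_i|_\tau$. By Minkowski's inequality, all moments of $\|X\|$ and $\|Y\|$ are bounded. Also $|u|_\tau\lesssim\|u\|$ for $\tau\le1$.

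### 6.1 Proof of Proposition 2.1

Choose $\delta'>0$ with $\delta+2\delta'<1$. Take nonzero smooth functions $f$ and $g$, compactly supported in $(0,\delta')$ and $(1-\delta',1)$ respectively, with $\int g=0$. The cosine coefficients of $g$ decrease faster than any power. So do those of $b=\sum_k\lambda_k^{-1}\langle g,\phi_k\rangle\phi_k$, and $\Gamma b=g$. Set $\Theta=\langle b,\cdot\rangle f$.

If $O$ misses $(0,\delta')$, then $Y|_O=\epsilon|_O$ under both slopes. Otherwise $O$ misses the support of $g$, and $\langle b,X\rangle$ is uncorrelated with $X|_O$. This proves (i).

In the Gaussian case, equal covariances give equal laws. By the parallelogram identity, the average of the two losses is at least $\|\Theta\Gamma^{1/2}\|_{HS}^2$. This proves (ii). ∎

### 6.2 Two lemmas

**Lemma 6.1.** *Assume (A.1)–(A.3), let $n^{-2a/3}\le\tau\le1$, and take $C_0$ large. With probability $1-O(1/n)$, the following holds for every $j$, whether the whole sample or its first half is used. The empirical norm of any tensor of order at most $r$ is within a factor $2^r$ of $\|\cdot\|_\tau$. A form satisfying (3.1) exists, and every such form obeys*
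$$|(\widehat C_j-C)(z_1,\dots,z_r)|\lesssim\eta(\tau)\prod_i|z_i|_\tau,\qquad z_i\in\mathbb L^2(I_j)^2 .$$

*Proof.* Outside an event of exponentially small probability, each half of the sample contains at least $\pi_0n/4$ individuals with $I_j\subset O_i$. We condition on the sets $O_i$. Put $b=(\log n)^2$ and $N=\tau^{-1/a}$, and consider $|z|_\tau\le3$ and $q\le r$.

By (A.3), truncation changes $\mathbb E\zeta(z)^q$ by $O(1/n)$. The $q$-th power of the truncation map vanishes at zero and is $qb^{q-1}$-Lipschitz. Let $\Gamma_j$ be the covariance operator of $X|_{I_j}$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{|z|_\tau\le3}|\widehat\mu_q(z)-\mathbb E\widehat\mu_q(z)|\lesssim\frac{b^{q-1}}{\sqrt n}\Big(\operatorname{tr}\big[\Gamma_j(\Gamma_j+\tau)^{-1}\big]+\mathbb E\|Y\|^2\Big)^{1/2}.$$
The eigenvalues of $\Gamma_j$ are dominated by those of $\Gamma$, so the trace is $O(N)$. By the bounded differences inequality, with probability $1-O(1/n)$,
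$$\max_{q\le r}\sup_{|z|_\tau\le3}|\widehat\mu_q(z)-\mathbb E\zeta(z)^q|\lesssim(\log n)^{2r+1}\sqrt{N/n}=o(1).$$

The function $\widehat\mu_2(u)+\tau\|u\|^2$ is nondecreasing along rays. Hence, within $\mathbb L^2(I_j)$,
$$\{|u|_\tau\le1/2\}\subset\widehat U_j\subset\{|u|_\tau\le2\},$$
which proves the claim on norms. A cumulant is a polynomial in the moments, so $C$ satisfies (3.1) when $C_0$ is large. Any solution of (3.1) then has $|(\widehat C_j-C)(z,\dots,z)|\le2\eta(\tau)$ for $|z|_\tau\le1/2$. Polarization finishes the proof. ∎

**Lemma 6.2.** *Assume (A.3) and (A.4). Let $J$ be a cell, $\tau\le1$ and $m\le q<r$. For every tensor $S$ of order $q$ on $[0,1]$, there is a tensor $S_J\equiv S$ on $J$ with $\|S_J\|_\tau\lesssim\|S\|_\tau$. Consequently, for every tensor $D$ of order $r-q$,*
$$\sup_{S\text{ on }[0,1],\ \|S\|_\tau\le1}|C(D,S)|\lesssim\sup_{S\text{ on }J,\ \|S\|_\tau\le1}|C(D,S)|.\tag{6.1}$$

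*Proof.* By linearity it suffices to treat a product. Apply (A.4) to $m$ of its factors, at least one of which is not supported in $J$. Since $C$ is symmetric, the resulting tensor is equivalent to the original one. Each of its terms has fewer factors outside $\mathbb L^2(J)$. Repeating this at most $q$ times multiplies the norm by at most $(2M)^q$. ∎

### 6.3 Proof of Theorem 3.1

We work on the event of Lemma 6.1. Note that $m'\ge m$. The constants $C_1,C_2,C_3$ are chosen large, in this order.

*Step 1: every chain estimates a noiseless pair.* Let $R_j=A_j\otimes B_j$. By (3.2), Lemma 6.1 and (6.1), for all tensors $S,S'$ on $[0,1]$ of the appropriate orders,
$$|C(A_j-A_{j+1},S)|\lesssim\eta\|S\|_\tau,\qquad|C(B_j-B_{j+1},S')|\lesssim\eta\|S'\|_\tau .$$
Hence, for every $u\in H$,
$$|C(R_j-R_{j+1},u)|\le|C(A_j-A_{j+1},B_j,u)|+|C(A_{j+1},B_j-B_{j+1},u)|\lesssim\eta\|u\| .$$
Thus $\|P(R_j)-P(R_1)\|\lesssim\eta$ for all $j$. By Lemma 6.1 and (2.2), on the cell $J_j$ the pair $(\widehat x,\widehat y)$ is within $O(\eta)$ of $(P(R_j),\Theta P(R_j))$. Summing over the cells,
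$$\|\widehat x-P(R_1)\|+\|\widehat y-\Theta P(R_1)\|\lesssim\eta.\tag{6.2}$$

In particular $\Theta$ satisfies (3.3). The feasible set is closed and convex, so $\widehat\Theta^\star$ exists and $\|\widehat\Theta^\star\|_{HS}\le\|\Theta\|_{HS}\le M$. With $D=\widehat\Theta^\star-\Theta$, (3.3) and (6.2) give $\|DP(R_1)\|\lesssim\eta$ for every chain.

*Step 2: there are enough chains.* Let $A$ and $B$ be products of $m$ and $m'$ elements of $H$, each with $|u|_\tau\le1$. Lemma 6.2 provides $A_j\equiv A$ and $B_j\equiv B$ on each cell, with bounded norms. At the form $C$, the left-hand sides of (3.2) vanish. By Lemma 6.1, $(A_j,B_j)_j$ is therefore a chain, and $P(A_1\otimes B_1)=P(A\otimes B)$.

By Step 1 and linearity, $\|DP(R)\|\lesssim\eta\|R\|_\tau$ for every instrument $R$ on $[0,1]$. For $k\le K$ we have $\tau\le k^{-a}$, so (A.5) yields
$$\|Dv_k\|\lesssim\eta,\qquad k\le K.\tag{6.3}$$

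*Step 3: conclusion.* Since $\|\Theta+D\|_{HS}\le\|\Theta\|_{HS}$, we have $\|D\|_{HS}^2\le2|\langle\Theta,D\rangle_{HS}|$. Split this inner product at $k=K$. By (6.3), (A.2) and the Cauchy–Schwarz inequality,
$$\|D\|_{HS}^2\lesssim\eta\Big(\sum_{k\le K}k^{a-2s}\Big)^{1/2}+K^{-s}\|D\|_{HS}.$$
As $s\le(a+1)/2$, it follows that
$$\|D\|_{HS}^2\lesssim\eta K^{(a+1)/2-s}\sqrt{\log n}+K^{-2s}.$$
The right-hand side is $K^{-2s}$ up to logarithms, and so tends to zero. Finally,
$$\|D\Gamma^{1/2}\|_{HS}^2\lesssim\sum_{k\le K}\|Dv_k\|^2+K^{-a}\|D\|_{HS}^2\lesssim K\eta^2+K^{-a-2s}\log n .$$
Since $K\eta^2\asymp(\log n)^{4r+2}K^2/n$, this is the stated bound. ∎

### 6.4 Proof of Theorem 4.1

For a tensor $A$ of order $q$, write $A[l]=\langle A,v_l^{\otimes q}\rangle$. By (A.6), for tensors whose orders add up to $r$,
$$C(A_1,\dots,A_p)=\sum_l\kappa_lA_1[l]\cdots A_p[l],\qquad|\kappa_l|\asymp1.$$
Checking first on products, we also have
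$$|A[l]|\le\|A\|_\tau\min\{1,(\lambda_l/\tau)^{q/2}\},\qquad\sum_l|A[l]|\le\|A\|_\tau\quad\text{if }q\ge2.\tag{6.4}$$

*Step 1: dual tensors.* Let $J$ be a cell, $m\le q<r$ and $\varrho\le1$. Apply Lemma 6.2 at level $\varrho$ to $(\phi_k/\sqrt{\lambda_k})^{\otimes q}$, and test the equivalence against $\phi_l^{\otimes(r-q)}$. We obtain a tensor $T_k$ on $J$ with
$$T_k[l]=\mathbb 1_{\{k=l\}},\qquad\|T_k\|_\varrho\lesssim(1+\varrho/\lambda_k)^{q/2}.\tag{6.5}$$

Take $q=m$ and $\varrho=k^{-a}$. The projective norm of $T_k$ with respect to $\|\cdot\|$ is then $O(\lambda_k^{-m/2})$. For $l\ne k$ and $t\in\mathbb R$, put $d=\|\phi_k-t\phi_l\|_{\mathbb L^2(J)}$. Then
$$1=\lambda_k^{m/2}\big\langle T_k,\phi_k^{\otimes m}-(t\phi_l)^{\otimes m}\big\rangle\lesssim d\,(1+d)^{m-1}.$$
Hence there is $c_2\in(0,1/2)$ such that
$$\|\phi_k-t\phi_l\|_{\mathbb L^2(J)}\ge2c_2\qquad\text{for all }k\ne l,\ t\in\mathbb R.\tag{6.6}$$

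*Step 2: each candidate isolates one component.* We work on the event of Lemma 6.1 at both levels. We have $K\le2\sqrt n$ and $\eta(\tau')=o(\alpha)$. Also $\tau'\le\tau$, so $\|\cdot\|_{\tau'}\le\|\cdot\|_\tau$. In (4.1)–(4.3), $\widehat C_j$ can thus be replaced by $C$ at a cost $o(\alpha)$.

For $k\le K$, take $T_k$ from (6.5), with order $m$ and level $\tau$. Since $T_k[k]=1$ and $\|T_k\|_\tau\lesssim1$, there is $h\in\mathbb L^2(J_j)$ with $|h|_\tau\le1/2$ and $|h[k]|\gtrsim1$. At the form $C$, the determinant in (4.2) is zero, and the quantity in (4.1) is $|\kappa_kh[k]^{r-4m}|$. So $(T_k,h)$ is a candidate, provided that $C_4$ is large and $c_1$ is small.

Conversely, let $(T,h)$ be any candidate. By (4.1) and (6.4), some index $k$ satisfies $|T[k]|\gtrsim1$ and $|h[k]|\gtrsim1$. By (6.4), $\lambda_k\gtrsim\tau$, so $k\lesssim K$ and $\lambda_k\ge\tau'$. Now let $l\ne k$.

* Suppose that $\lambda_l\ge\tau'$. In (4.2), take for $S_1,S_1'$ the dual tensors of $k$ and for $S_2,S_2'$ those of $l$, at level $\tau'$ and divided by a constant. This gives $|T[k]\,T[l]|\lesssim\alpha$.
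* Suppose that $\lambda_l<\tau'$. Then (6.4) gives $|T[l]|\lesssim(\tau'/\tau)^{m/2}\lesssim n^{-1/6}$.

In both cases $|T[l]|\lesssim\alpha$. We call $k$ the *peak* of the candidate.

The quantity in (4.3) is bounded below by a positive constant if the two candidates have the same peak, and is $O(\alpha)$ otherwise. The maximal family therefore contains exactly one candidate for each peak that occurs. The set $\mathcal K_j$ of these peaks contains $\{1,\dots,K\}$, and its elements are $O(K)$. The instrument with peak $k$ satisfies
$$\|P(R)-\gamma_{jk}v_k\|\lesssim\alpha^4\Big(\sum_l\lambda_l\Big)^{1/2}\lesssim n^{-1/2},\qquad|\gamma_{jk}|\asymp1,\tag{6.7}$$
where $\gamma_{jk}=\kappa_kT[k]^4h[k]^{r-1-4m}$.

*Step 3: gluing.* Condition on the first half of the sample and on the sets $O_i$. By Hölder's inequality and $\|R\|_\tau\lesssim1$, the statistic computed from one group has bounded moments of every order.

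We use the Marcinkiewicz–Zygmund inequality in a Hilbert space. For $q\ge2$, the $q$-th moment of the norm of an average of $N$ centered independent copies of $Z$ is at most a constant times $N^{-q/2}\mathbb E\|Z\|^q$. Together with (2.2) and (6.7), it shows that the estimate with peak $k$ on $I_j$ equals
$$\gamma_{jk}(v_k,\Theta v_k)|_{I_j}+e_{jk},\qquad\mathbb E\|e_{jk}\|^q\lesssim n^{-q/2}\quad\text{for each fixed }q.\tag{6.8}$$
Since $s>0$, the ratio $K^{a+1}/n$ is at most a negative power of $n$. Markov's inequality with a large $q$ shows that, with probability $1-O(1/n)$,
$$\max_{j,k}\|e_{jk}\|\le\frac{\sqrt{\tau/K}}{\log n}.\tag{6.9}$$

Assume (6.9). The errors are then $o(\sqrt{\lambda_k})$, uniformly in $k\in\mathcal K_j$. By (6.6), two estimates are linked exactly when they have the same peak. The retained sequences are thus indexed by $\mathcal K=\bigcap_{j<L}\mathcal K_j$. By (6.6) with $t=0$, the scale factors satisfy
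$$t_{j+1}\gamma_{j+1,k}=t_j\gamma_{jk}\Big\{1+O\Big(\frac{\|e_{jk}\|+\|e_{j+1,k}\|}{\sqrt{\lambda_k}}\Big)\Big\}.$$
As $\|(v_k,\Theta v_k)\|\lesssim\sqrt{\lambda_k}$, the glued pairs obey
$$\|(x_k,y_k)-\gamma_{1k}(v_k,\Theta v_k)\|\lesssim\sum_{j<L}\|e_{jk}\|,\qquad k\in\mathcal K.\tag{6.10}$$

*Step 4: regression.* Let $V$, $\widehat V=V+E_1$ and $\widehat W=\Theta V+E_2$ be the operators from $\mathbb R^{\mathcal K}$ to $H$ whose columns are $\gamma_{1k}v_k$, $x_k$ and $y_k$ respectively. Put $\Delta=\|E_1\|_{HS}+\|E_2\|_{HS}$. By (6.8)–(6.10), $\Delta=o(\sqrt\tau)$ on the event (6.9), and the expectation of $\Delta^2$ on that event is $O(K/n)$.

The smallest singular values of $V$ and $\widehat V$ are at least a constant times $\sqrt\tau$. Let $V^+,\widehat V^+$ be their pseudo-inverses, and let $\Pi=VV^+$ and $\widehat\Pi=\widehat V\widehat V^+$ be the projections on their ranges. Then
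$$\widehat\Theta^{\star\star}=\widehat W\widehat V^+=\Theta\widehat\Pi+(E_2-\Theta E_1)\widehat V^+ .$$
Its Hilbert–Schmidt norm is at most $M+o(1)$, so the estimator is not reset to zero.

Define the bounded operator $Gu=(\langle u,\phi_k\rangle/\gamma_{1k})_{k\in\mathcal K}$. We have
$$\Gamma^{1/2}=\widehat VG+Q,\qquad Q=\Gamma^{1/2}(I-\Pi)-E_1G,\qquad\|Q\|\lesssim\sqrt\tau .$$
It follows that $\|\widehat V^+\Gamma^{1/2}\|\lesssim1$ and $(I-\widehat\Pi)\Gamma^{1/2}=(I-\widehat\Pi)Q$. Moreover $(I-\widehat\Pi)\Pi=-(I-\widehat\Pi)E_1V^+$, so
$$\|\Theta(I-\widehat\Pi)\|_{HS}\le\|\Theta(I-\Pi)\|_{HS}+M\|\Pi(I-\widehat\Pi)\|\lesssim K^{-s}+\Delta/\sqrt\tau .$$
Combining these bounds,
$$\|(\widehat\Theta^{\star\star}-\Theta)\Gamma^{1/2}\|_{HS}\lesssim\Delta+\sqrt\tau\,K^{-s}.$$
Therefore $\mathcal R(\widehat\Theta^{\star\star})\lesssim K/n+K^{-a-2s}$, which is the upper bound.

*Step 5: lower bound.* Fix a unit vector $f\in H$. Let $\epsilon$ be $f$ multiplied by a centered Gaussian variable independent of $X$, whose variance $\sigma_0^2$ is small enough for (A.3). For $\omega\in\{-1,1\}^K$, set
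$$\Theta_\omega=\rho\sum_{k=K+1}^{2K}\omega_{k-K}\langle\phi_k,\cdot\rangle f,\qquad\rho=c_0K^{-s-1/2}.$$
For small $c_0$, these slopes satisfy (A.2). If two sign vectors differ only at the coefficient of $\phi_k$, the Kullback–Leibler divergence between the complete samples is $2n\rho^2\lambda_k/\sigma_0^2\le1/2$. The loss is at least
$$\sum_{k=K+1}^{2K}\lambda_k\big(\langle\widehat\Theta\phi_k,f\rangle-\rho\,\omega_{k-K}\big)^2.$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk from below by a constant times $K^{1-a}\rho^2\asymp K^{-a-2s}$. ∎

### 6.5 Proofs of Propositions 5.1 and 5.2

*A common reduction.* Call a tuple of indices *banded* if its entries differ by at most $W$. Suppose that $m\ge2$ and that the cumulants of order $r$ of the scores vanish at all tuples that are not banded. Put $\omega_l=(1+\tau/\lambda_l)^{1/2}$. Suppose that for every banded $m$-tuple $\mathbf l$ there is a tensor $T_{\mathbf l}$ on $J$ with
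$$\langle T_{\mathbf l},v_{l'_1}\otimes\dots\otimes v_{l'_m}\rangle=\mathbb 1_{\{\mathbf l=\mathbf l'\}}\ \text{ for all banded }\mathbf l',\qquad\|T_{\mathbf l}\|_\tau\lesssim\prod_i\omega_{l_i}.\tag{6.11}$$
Then (A.4) holds. Indeed,
$$A=\sum_{\mathbf l\text{ banded}}\Big(\prod_i\langle u_i,v_{l_i}\rangle\Big)T_{\mathbf l}$$
has the same coefficients as $u_1\otimes\dots\otimes u_m$ at all banded tuples, so the two tensors are equivalent. Moreover,
$$\sum_l\omega_l^2\langle u,v_l\rangle^2\le|u|_\tau^2.\tag{6.12}$$
There are at most $(2W+1)^{m-1}$ possible offsets $(l_i-l_1)_i$. The Cauchy–Schwarz inequality, applied for each of them, gives $\|A\|_\tau\lesssim\prod_i|u_i|_\tau$.

*Proof of Proposition 5.1.* The scores in each residue class modulo $w+1$ are independent. The usual bound on the moment generating function of a sum of independent sub-exponential variables gives (A.3).

Under the conditions of (ii), $\operatorname{Cum}(\xi_k,\dots,\xi_k,\xi_l)=0$ for $l\ne k$. So $R=\kappa_k^{-1}(\phi_k/\sqrt{\lambda_k})^{\otimes(r-1)}$ satisfies (A.5). The map $u\mapsto\sqrt{\gamma'}\,(u\circ\gamma)$ is unitary and sends $\mathbb L^2(\gamma(J))$ onto $\mathbb L^2(J)$, which reduces the last statement to the cosine basis.

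It remains to prove (A.4). A cumulant vanishes when its entries split into two independent groups, so we can take $W=(r-1)w$. We obtain (6.11) by an interpolation argument in the spirit of Kahane (1962).

Write $\widehat T(\mathbf p)=\int T(t)e^{-i\pi\mathbf p\cdot t}dt$ for $\mathbf p\in\mathbb Z^m$. Let $\Lambda$ be the set of $\mathbf p$ obtained from banded elements of $\mathbb Z^m$ by changing signs of coordinates. It is a finite union of lines $\mathbf q+\mathbb Z\sigma$, with $\sigma\in\{-1,1\}^m$. The set $\Lambda_0$ of points lying on two distinct lines is finite. Choose a closed interval $J'$ in the interior of $J$ with $|J'|>2/m$.

We claim that for each $\mathbf p_0\in\Lambda$ there is a smooth complex function $T$, supported in $(J')^m$, such that
$$\widehat T=\mathbb 1_{\{\mathbf p_0\}}\text{ on }\Lambda,\qquad|\widehat T(\mathbf p)|\lesssim(1+|\mathbf p-\mathbf p_0|)^{-d}\text{ on }\mathbb Z^m,\tag{6.13}$$
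for every fixed $d$, uniformly in $\mathbf p_0$.

First let $\mathbf p_0\notin\Lambda_0$, and let $\sigma$ be the direction of its line. Let $\mu$ be the uniform probability measure on $\{x\sigma/m:|x|\le1\}$. Then $\widehat\mu(k\sigma)=\mathbb 1_{\{k=0\}}$ for $k\in\mathbb Z$.

Consider another line $\ell=\mathbf q+\mathbb Z\sigma'$. As $\mathbf p_0\notin\ell$, there are coordinates $i,j$ for which
$$N=\sigma'_i(\mathbf q-\mathbf p_0)_i-\sigma'_j(\mathbf q-\mathbf p_0)_j$$
is a nonzero integer. Fix a small $h_0>0$, and let $h=h_0(\sigma'_i\mathbf e_i-\sigma'_j\mathbf e_j)/N$, where the $\mathbf e_i$ are the coordinate vectors. Then $h\cdot(\mathbf p-\mathbf p_0)=h_0$ for every $\mathbf p\in\ell$. The measure
$$\nu_\ell=\frac{\delta_0-e^{i\pi h_0}\delta_h}{1-e^{i\pi h_0}}$$
has Fourier transform equal to one at the origin and to zero on $\ell-\mathbf p_0$. Its total variation depends only on $h_0$.

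Let $\psi$ be a fixed smooth function of integral one, supported near the center of $(J')^m$. Define $T(t)$ as $e^{i\pi\mathbf p_0\cdot t}$ times the convolution of $\psi$, $\mu$ and all the $\nu_\ell$. If $h_0$ and the support of $\psi$ are small enough, $T$ is supported in $(J')^m$, and it satisfies (6.13). Denote it by $T^{\mathbf p_0}$.

Now let $\mathbf p_0\in\Lambda_0$. Finitely many distinct exponentials are linearly independent on a cube. Hence some smooth $T_0$, supported in $(J')^m$, has $\widehat T_0=\mathbb 1_{\{\mathbf p_0\}}$ on $\Lambda_0$. The function
$$T_0-\sum_{\mathbf p\in\Lambda\setminus\Lambda_0}\widehat T_0(\mathbf p)\,T^{\mathbf p}$$
satisfies (6.13), because $\widehat T_0$ decreases rapidly. As $\Lambda_0$ is finite, the claim is proved.

Apply the claim with $\mathbf p_0=\mathbf l$. Expanding the cosines into exponentials shows that
$$T_{\mathbf l}=2^{m/2}\Big(\prod_i\lambda_{l_i}^{-1/2}\Big)\operatorname{Re}T$$
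satisfies the first part of (6.11). For the second part, let $\chi$ be smooth, supported in the interior of $J$, and equal to one on $J'$. Then
$$T(t)=2^{-m}\sum_{\mathbf p}\widehat T(\mathbf p)\prod_i\chi(t_i)e^{i\pi p_it_i}.$$
The $k$-th cosine coefficient of $\chi(t)e^{i\pi pt}$ decreases faster than any power of $1+|k-|p||$. So the real and imaginary parts of $\chi(t)e^{i\pi p_it}$ have squared norm $|\cdot|_\tau^2$ at most a constant times
$$(1+|p_i|)^{-a}+\tau\lesssim(\lambda_{l_i}+\tau)(1+|p_i-l_i|)^a .$$
Summing against (6.13), with $d$ large, gives $\|T_{\mathbf l}\|_\tau\lesssim\prod_i\omega_{l_i}$. ∎

*Proof of Proposition 5.2.* Here $W=0$, and necessarily $C_*\ge1$. Fix $k$. Every function $u$ supplied by the hypothesis for this $k$ has $|u|_\tau^2\le C_*\omega_k^2$. By (6.12), the numbers $b_l(u)=|\langle u,v_l\rangle|\,\omega_l/\omega_k$ satisfy $\sum_lb_l(u)^2\le C_*$.

Choose one such function $u_0$. At most $4C_*$ indices $l\ne k$ have $b_l(u_0)>1/2$. For each of them, take a function from the hypothesis that is orthogonal to $v_l$. Let $S_k$ be the product of these functions, completed to order $m$ by copies of $u_0$. Then $S_k[k]=1$ and $\|S_k\|_\tau\le C_*^{m/2}\omega_k^m$. For $m\ge m_0(C_*)$,
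$$\sum_{l\ne k}|S_k[l]|\,(\omega_l/\omega_k)^m\le C_*^{2C_*+1}\,2^{-(m-4C_*-2)}\le\tfrac12 .$$

The matrix $G=(S_k[l])_{k,l}$ is therefore within $1/2$ of the identity for the submultiplicative norm $\sup_k\sum_l|G_{kl}|(\omega_l/\omega_k)^m$. Its inverse exists and has norm at most two. The tensors $T_k=\sum_l(G^{-1})_{kl}S_l$ satisfy $T_k[l]=\mathbb 1_{\{k=l\}}$ and $\|T_k\|_\tau\le2C_*^{m/2}\omega_k^m$. This is (6.11). ∎
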